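\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algpseudocode}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ub}{U^{(\mathrm{big})}}
\newcommand{\Vb}{V^{(\mathrm{big})}}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\title{Improved Error Bounds for the Telescopic Computation of\\
Functions of Hierarchically Semiseparable Matrices}
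\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work analyzes the telescopic algorithm of Casulli, Kressner and Robol for approximating a function $f(A)$ of a symmetric hierarchically semiseparable matrix with $L$ levels. Its error is known to be at most $4L$ times the error of best rational approximation to $f$, with the chosen poles, on the spectral interval. We show that the exact worst-case factor is $2L+2$. We extend the algorithm to nonsymmetric matrices at the same asymptotic cost, with the same bound on the numerical range up to an absolute constant. We then prove a bound whose approximation problem involves only the eigenvalues of a symmetric $A$. For the sign function, with an even number of symmetrically placed poles, the error is controlled by the square root of the best approximation error outside the spectral gap, divided by the distance of the Ritz values from zero. Neither the square root nor the dependence on this distance can be removed. With Zolotarev poles and a computable shift of the discontinuity, the algorithm converges geometrically for every symmetric matrix with a gap at zero. Finally, for Markov functions of symmetric matrices, with accuracy measured by a sufficiently small relative approximation error of the resolvents, the dependence on the depth drops to $\sqrt L$, and this order is optimal.
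\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be a hierarchically semiseparable (HSS) matrix of HSS rank $r$, with a cluster tree of depth $L$. When $f$ is close to a rational function of low degree, $f(A)$ is close to an HSS matrix of low rank, and one would like to compute such an approximation at nearly linear cost. Rational Krylov methods are convenient for this task because they need only $f$ and a list of $k$ poles. Their accuracy is naturally compared with
\[
 d_k(f,\Omega):=\min_{\deg p\le k}\ \norm{f-p/q}_\Omega ,
\]
where the zeros of the polynomial $q$ are the finite poles and $\norm{\cdot}_\Omega$ is the supremum norm on $\Omega$.

Beckermann, Cortinovis, Kressner and Schweitzer~\cite{BCKS} developed such a method for low-rank updates of matrix functions. Cortinovis, Kressner and Massei~\cite{CKM} used it in a divide-and-conquer scheme. Building on the telescopic decompositions of Levitt and Martinsson~\cite{LM}, Casulli, Kressner and Robol~\cite{CKR} obtained an algorithm for symmetric $A$ that works with small matrices only and costs $\mathcal O(nk^2r^2)$ operations. Their main result~\cite[Theorem~5.3]{CKR} bounds its error $E(f)$ in the spectral norm by\footnote{In~\cite{CKR} the numerator has degree at most $k-1$. Allowing degree $k$, as in~\cite{BCKS,CKM}, can only decrease the right-hand side.}
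\begin{equation}\label{eq:old}
 \norm{E(f)}\le 4L\,d_k(f,\Omega),
\end{equation}
provided that $f$ is analytic on an interval $\Omega$ containing the spectrum of $A$. The same bound holds for the divide-and-conquer scheme~\cite[Theorem~8]{CKM}, and we know of no later improvement.

Two questions are left open in~\cite{CKR}. The first is the extension to nonsymmetric matrices. The nonsymmetric updates of~\cite{BCKS,CKM} evaluate $f$ at block triangular matrices, whose numerical range can be much larger than that of $A$. The second is why the algorithm performs well for the sign function, about which \eqref{eq:old} says nothing. The obstacle is that the intermediate matrices can have eigenvalues, called Ritz values, inside the spectral gap. For a single update, this is avoided in~\cite[Section~5]{BCKS} by changing the method and working with $A^2$.

We address both questions and improve \eqref{eq:old} as follows.
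\begin{enumerate}
\item For symmetric $A$, the factor $4L$ can be replaced by $2L+2$, and by nothing smaller, whatever the poles. For nonsymmetric $A$, an extension of the algorithm satisfies the same bound on the numerical range, multiplied by Crouzeix's constant (Theorem~\ref{thm:range} and Proposition~\ref{prop:sharp}).
\item Theorem~\ref{thm:spectrum} bounds the error through an approximation problem posed on $A$ alone. The intermediate matrices enter only through their resolvent norms.
\item Let $A$ be symmetric with spectrum in $\Sigma=[-b,-a]\cup[a,b]$, let $k$ and $q$ be even, and let no pole lie in $[-b,b]$. Then
\[
 \norm{E(\sign)}\le 41L\,\frac b\delta\,\sqrt{d_k(\sign,\Sigma)},
\]
where $\delta>0$ is the distance of the eigenvalues and Ritz values from zero (Theorem~\ref{thm:sign}). The square root is optimal, and some dependence on $\delta$ is necessary (Proposition~\ref{prop:signsharp}). Moving the discontinuity within the gap removes every assumption on the Ritz values (Corollary~\ref{cor:sign}).
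\item For symmetric $A$ and a Markov function $f$, we have $\norm{E(f)}\le8\sqrt L\,\eta\norm f_\Omega$, provided that the relative approximation error $\eta$ of the resolvents satisfies $\eta\sqrt L\le1/10$ (Theorem~\ref{thm:markov}). The corresponding estimate in~\cite{CKR} is linear in $L$. The order $\sqrt L$ is attained for infinite poles (Proposition~\ref{prop:haar}).
\end{enumerate}
All results assume exact arithmetic. They concern the algorithm run on $f$ itself, as proposed in~\cite{CKR}. If a complete rational approximant is available, one can instead run the algorithm on the approximant, which it evaluates exactly.

Sections~\ref{sec:krylov} and~\ref{sec:hss} collect what we need about rational Krylov subspaces and HSS matrices. Section~\ref{sec:alg} describes the algorithm and derives a closed formula for its output. The general error bounds are proved in Section~\ref{sec:bounds}, and Section~\ref{sec:poles} treats the sign function and Markov functions.

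\section{Rational Krylov subspaces}\label{sec:krylov}

We fix $k\ge1$ poles $\xi_0,\dots,\xi_{k-1}\in\C\cup\{\infty\}$, closed under complex conjugation, and set
\[
 q(x):=\prod_{\xi_j\ne\infty}(x-\xi_j),\qquad \cR_m:=\{p/q:\ p\in\C[x],\ \deg p\le m\}.
\]
For a real matrix $M$ and a subspace $\cU$, the rational Krylov subspace is
\[
 \cQ(M,\cU):=\operatorname{span}\{\phi(M)u:\ \phi\in\cR_{k-1},\ u\in\cU\}.
\]
A matrix in the second argument stands for its range. All subspaces in this paper have real bases. If $W$ is a real orthonormal basis of $\cW$, we call $W^TMW$ the compression of $M$ to $\cW$ and write
\[
 f_{\cW}(M):=Wf(W^TMW)W^T.
\]
This matrix does not depend on the choice of basis, and it is zero if $\cW=\{0\}$.

The following facts are essentially known. Part (i) corresponds to~\cite[Lemma~3.2]{BCKS}. Part (iii) is a variant of~\cite[Theorem~3.3]{BCKS} with a single subspace; see also~\cite{BVL} and~\cite[Remark~1]{CKM}.

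\begin{lemma}\label{lem:krylov}
Let $M,M'\in\R^{n\times n}$, and assume that no pole is an eigenvalue of the matrices and compressions involved.
\begin{enumerate}
\item[(i)] If $\cQ(M,\cU)\subseteq\cW$, then $\phi_{\cW}(M)u=\phi(M)u$ for all $\phi\in\cR_{k-1}$ and $u\in\cU$.
\item[(ii)] If $\range(M-M')\subseteq\cU$, then $\cQ(M,\cU)=\cQ(M',\cU)$.
\item[(iii)] If $\range(M-M')\subseteq\cU$, $\range((M-M')^T)\subseteq\cV$ and $\cQ(M,\cU)+\cQ(M^T,\cV)\subseteq\cW$, then
$\rho(M)-\rho(M')=\rho_{\cW}(M)-\rho_{\cW}(M')$ for all $\rho\in\cR_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y=q(M)^{-1}u$ and $\hat M=W^TMW$. Since $M^jy\in\cW$ for $j<k$, induction gives $W^TM^jy=\hat M^jW^Ty$ for $j\le k$. Hence $W^Tu=q(\hat M)W^Ty$. For $\phi=p/q\in\cR_{k-1}$ it follows that $\phi_{\cW}(M)u=Wp(\hat M)W^Ty=p(M)y$, which is (i).

For $\rho=p/q\in\cR_k$, the polynomial $(p(x)q(y)-q(x)p(y))/(x-y)$ has degree less than $k$ in each variable. Thus there are $\phi_i,\psi_i\in\cR_{k-1}$, depending only on $\rho$, such that
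\begin{equation}\label{eq:bezout}
 \rho(M)-\rho(M')=\sum_i\phi_i(M)(M-M')\psi_i(M').
\end{equation}
Taking $\rho\in\cR_{k-1}$ shows $\cQ(M',\cU)\subseteq\cQ(M,\cU)$, and (ii) follows by symmetry. Applied to the compressions, \eqref{eq:bezout} gives
\[
 \rho_{\cW}(M)-\rho_{\cW}(M')=\sum_i(\phi_i)_{\cW}(M)\,(M-M')\,(\psi_i)_{\cW}(M').
\]
By (ii), $\cW$ also contains $\cQ(M'^T,\cV)$. Part (i), used for $M$ and for $M'^T$, therefore allows us to drop the subscripts $\cW$ on the right. This proves (iii).
\end{proof}

\section{Hierarchically semiseparable matrices}\label{sec:hss}

A cluster tree is a perfect binary tree of depth $L\ge1$ whose nodes are nonempty sets of consecutive indices. Its root is $\{1,\dots,n\}$, and each non-leaf node is the disjoint union of its two children. We write $A_{\tau,\tau'}$ for the submatrix with rows in $\tau$ and columns in $\tau'$.

\begin{definition}
A matrix $A\in\R^{n\times n}$ is an HSS matrix of HSS rank $r$ if each non-root node $\tau$ has matrices $\Ub_\tau,\Vb_\tau\in\R^{|\tau|\times r}$ with orthonormal columns such that:
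\begin{enumerate}
\item for siblings $\alpha,\beta$, there is $\tilde A_{\alpha,\beta}\in\R^{r\times r}$ with $A_{\alpha,\beta}=\Ub_\alpha\tilde A_{\alpha,\beta}(\Vb_\beta)^T$;
\item for a non-root node $\tau$ with children $\alpha,\beta$, there are $U_\tau,V_\tau\in\R^{2r\times r}$ with
\[
 \Ub_\tau=\blkdiag(\Ub_\alpha,\Ub_\beta)U_\tau,\qquad \Vb_\tau=\blkdiag(\Vb_\alpha,\Vb_\beta)V_\tau .
\]
\end{enumerate}
For a symmetric HSS matrix we always take $\Vb_\tau=\Ub_\tau$, as in~\cite{CKR}.
\end{definition}

The bases are part of the input and need not be minimal. Let
\[
 A_\ell:=\blkdiag(A_{\tau,\tau}:\ \mathrm{depth}(\tau)=\ell),\qquad 0\le\ell\le L,
\]
so that $A_0=A$. For $1\le\ell\le L$, let $\cU_\ell$ and $\cV_\ell$ be the ranges of the block diagonal matrices formed in the same way from $\Ub_\tau$ and $\Vb_\tau$. Both families increase with $\ell$. The difference $A_{\ell-1}-A_\ell$ consists of the blocks that couple siblings of depth $\ell$. Consequently $\norm{A_{\ell-1}-A_\ell}\le\norm A$, and
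\begin{equation}\label{eq:ranges}
 \range(A_i-A_j)\subseteq\cU_\ell,\qquad \range((A_i-A_j)^T)\subseteq\cV_\ell\qquad(0\le i,j\le\ell).
\end{equation}
The analysis rests on the increasing subspaces
\begin{equation}\label{eq:W}
 \cW_0:=\{0\},\qquad \cW_\ell:=\cQ(A,\cU_\ell)+\cQ(A^T,\cV_\ell)\quad(1\le\ell\le L),\qquad \cW_{L+1}:=\C^n,
\end{equation}
with orthogonal projectors $P_\ell$. By \eqref{eq:ranges} and Lemma~\ref{lem:krylov}(ii), $\cW_\ell$ does not change if $A$ is replaced in \eqref{eq:W} by any $A_j$ with $j\le\ell$.

\section{Computing telescopic decompositions for functions of general HSS matrices}\label{sec:alg}

Algorithm~\ref{alg} uses one orthonormal basis for the left and right Krylov subspaces at each node. For a symmetric HSS matrix these subspaces coincide, and the method is exactly~\cite[Algorithm~4]{CKR}.

\begin{algorithm}[ht]
\caption{Telescopic approximation of $f(A)$ for an HSS matrix $A$.}\label{alg}
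\begin{algorithmic}
\For{$\ell=L,\dots,0$ and each node $\tau$ of depth $\ell$}
 \If{$\ell=L$}
  \State $S_\tau\gets A_{\tau,\tau}$,\quad $Y_\tau\gets\Ub_\tau$,\quad $Z_\tau\gets\Vb_\tau$
 \Else \Comment{$\alpha,\beta$ are the children of $\tau$}
  \State $\hat Y\gets\blkdiag(W_\alpha^TY_\alpha,W_\beta^TY_\beta)$,\quad $\hat Z\gets\blkdiag(W_\alpha^TZ_\alpha,W_\beta^TZ_\beta)$
  \State $S_\tau\gets\blkdiag(K_\alpha,K_\beta)+\hat Y\left[\begin{smallmatrix}0&\tilde A_{\alpha,\beta}\\ \tilde A_{\beta,\alpha}&0\end{smallmatrix}\right]\hat Z^T$
  \State $Y_\tau\gets\hat YU_\tau$,\quad $Z_\tau\gets\hat ZV_\tau$ \Comment{omitted at the root}
 \EndIf
 \If{$\ell=0$}
  \State $C_\tau\gets f(S_\tau)$
 \Else
  \State $W_\tau\gets$ real orthonormal basis of $\cQ(S_\tau,Y_\tau)+\cQ(S_\tau^T,Z_\tau)$
  \State $K_\tau\gets W_\tau^TS_\tau W_\tau$,\quad $C_\tau\gets f(S_\tau)-W_\tau f(K_\tau)W_\tau^T$
 \EndIf
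\EndFor
\end{algorithmic}
\end{algorithm}

Let $\mathbf W^{(\ell)}$ and $\mathbf C^{(\ell)}$ be the block diagonal matrices formed from the $W_\tau$ and $C_\tau$ of depth $\ell$. The output $\{W_\tau,C_\tau\}$ is a telescopic decomposition of the matrix $F(f):=F^{(L)}$ defined by
\[
 F^{(0)}=\mathbf C^{(0)},\qquad F^{(\ell)}=\mathbf C^{(\ell)}+\mathbf W^{(\ell)}F^{(\ell-1)}(\mathbf W^{(\ell)})^T .
\]
The error $E(f):=f(A)-F(f)$ is linear in $f$. The \emph{Ritz values} are the eigenvalues of the matrices $S_\tau$ and $K_\tau$; they do not depend on $f$. Throughout, we assume that no pole is a Ritz value or an eigenvalue of some $A_{\tau,\tau}$. Proposition~\ref{prop:formula} shows, level by level, that this is automatic when the poles avoid the numerical range of $A$.

Each $W_\tau$ has at most $2kr$ columns, or $kr$ in the symmetric case. If the leaf sizes are of order $kr$, there are $\mathcal O(n/(kr))$ nodes. Each costs $\mathcal O(k^3r^3)$ operations, using a Hessenberg form of $S_\tau$ for the shifted systems and counting dense matrix functions at cubic cost. The total remains $\mathcal O(nk^2r^2)$.

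The next result identifies the locally computed subspaces with the Krylov subspaces \eqref{eq:W} of the full matrix. Set $X_\tau:=I$ for a leaf, and $X_\tau:=\blkdiag(X_\alpha W_\alpha,X_\beta W_\beta)$ for a node with children $\alpha,\beta$.

\begin{proposition}\label{prop:formula}
We have $S_\tau=X_\tau^TA_{\tau,\tau}X_\tau$ and, except at the root,
\begin{equation}\label{eq:local}
 \range(X_\tau W_\tau)=\cQ(A_{\tau,\tau},\Ub_\tau)+\cQ(A_{\tau,\tau}^T,\Vb_\tau).
\end{equation}
Taken over the nodes of depth $\ell$, the matrices $\blkdiag(S_\tau)$ and $\blkdiag(K_\tau)$ are the compressions of $A_\ell$ to $\cW_{\ell+1}$ and $\cW_\ell$, respectively. Moreover,
\begin{align}
 F(f)&=\sum_{\ell=0}^L\big[f_{\cW_{\ell+1}}(A_\ell)-f_{\cW_\ell}(A_\ell)\big]\label{eq:F1}\\
 &=f(A_L)+\sum_{\ell=1}^L\big[f_{\cW_\ell}(A_{\ell-1})-f_{\cW_\ell}(A_\ell)\big],\label{eq:F2}
\end{align}
and $E(\rho)=0$ for all $\rho\in\cR_k$.
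\end{proposition}
\begin{proof}
The HSS relations give, by induction from the leaves,
\[
 S_\tau=X_\tau^TA_{\tau,\tau}X_\tau,\qquad Y_\tau=X_\tau^T\Ub_\tau,\qquad Z_\tau=X_\tau^T\Vb_\tau .
\]
Let $\mathbf X^{(\ell)}=\blkdiag(X_\tau:\mathrm{depth}(\tau)=\ell)$. We show by downward induction that $\mathbf X^{(\ell)}$ is an orthonormal basis of $\cW_{\ell+1}$. This is clear for $\ell=L$. Suppose that it holds for some $\ell\ge1$. Since $\cQ(A_\ell,\cU_\ell)\subseteq\cW_\ell\subseteq\cW_{\ell+1}$, Lemma~\ref{lem:krylov}(i) yields
\[
 X_\tau\phi(S_\tau)Y_\tau=\phi(A_{\tau,\tau})\Ub_\tau\qquad(\phi\in\cR_{k-1})
\]
for each $\tau$ of depth $\ell$. The same argument applies to the transposes, and \eqref{eq:local} follows. The direct sum of the spaces \eqref{eq:local} is $\cQ(A_\ell,\cU_\ell)+\cQ(A_\ell^T,\cV_\ell)=\cW_\ell$. Hence $\mathbf X^{(\ell-1)}=\mathbf X^{(\ell)}\mathbf W^{(\ell)}$ is an orthonormal basis of $\cW_\ell$, which completes the induction and identifies the compressions.

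Expanding the telescopic decomposition gives $F(f)=\sum_\ell\mathbf X^{(\ell)}\mathbf C^{(\ell)}(\mathbf X^{(\ell)})^T$. This is \eqref{eq:F1}, and regrouping gives \eqref{eq:F2}. For $f=\rho\in\cR_k$, Lemma~\ref{lem:krylov}(iii) turns the $\ell$th bracket in \eqref{eq:F2} into $\rho(A_{\ell-1})-\rho(A_\ell)$. Thus $F(\rho)=\rho(A)$.
\end{proof}

\section{Error bounds}\label{sec:bounds}

\subsection{Approximation on the numerical range}

Formula \eqref{eq:F2} has the form of the divide-and-conquer sum in~\cite{CKM}. Estimating it as a whole, rather than one update at a time, gives our first bound.

Let $c_*$ be a constant such that $\norm{g(M)}\le c_*\norm g_\Omega$ whenever the compact convex set $\Omega$ contains the numerical range of $M$ and $g$ is analytic near $\Omega$. One can take $c_*=1+\sqrt2$ by~\cite{CP}, and $c_*=2$ by the recent proofs of Crouzeix's conjecture; see~\cite{LS} and the references there.

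\begin{theorem}\label{thm:range}
Let $A$ be an HSS matrix, and let $\Omega$ be a compact convex set that contains its numerical range and no pole. Set $c=1$ if $A$ is symmetric and $c=c_*$ otherwise. If $f$ is analytic near $\Omega$, then
\[
 \norm{E(f)}\le c\,(2L+2)\,d_k(f,\Omega).
\]
If each leaf has at least $2kr$ indices ($kr$ in the symmetric case), then also $\norm{E(f)}_F\le9c\sqrt n\,d_k(f,\Omega)$.
\end{theorem}
\begin{proof}
Let $\rho\in\cR_k$ be a best approximant and $g=f-\rho$, so that $E(f)=E(g)$. By \eqref{eq:F2}, this is a sum of $2L+2$ terms. Passing to a block diagonal part or to a compression does not enlarge the numerical range, so each term has norm at most $c\norm g_\Omega$. Under the assumption on the leaves, $\dim\cW_\ell\le2^{\ell-L}n$ for $1\le\ell\le L$. The square roots of the ranks of the terms then add up to at most $(2+2\sum_{j\ge0}2^{-j/2})\sqrt n<9\sqrt n$.
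\end{proof}

\begin{proposition}\label{prop:sharp}
Fix $L$, the poles, and a compact interval $\Omega$ of positive length containing no pole. There is a symmetric HSS matrix of HSS rank one, with spectrum in $\Omega$, for which the supremum of $\norm{E(f)}/d_k(f,\Omega)$ over polynomials $f\notin\cR_k$ equals $2L+2$.
\end{proposition}
\begin{proof}
Take leaves of size $2k$ and $A=\Lambda+t\mathbf 1\mathbf 1^T$. Here $\mathbf 1$ is the vector of ones, and $\Lambda$ is diagonal with strictly increasing entries in the interior of $\Omega$. Each $\Ub_\tau$ is a normalized vector of ones. By Lemma~\ref{lem:krylov}(ii), the space \eqref{eq:local} equals $\cQ(\Lambda_{\tau,\tau},\mathbf 1)$. It has dimension $k$ and does not depend on the small parameter $t$, so we may choose the bases independently of $t$. The matrices $A$, $S_\tau$, $K_\tau$ then have the three different orders $2^{L+1}k$, $2k$, $k$. Each has the form $H+tyy^T$ with $H,y$ independent of $t$.

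In each case $y$ is a cyclic vector for $H$. This is clear for $A$ and for $S_\tau$ at a leaf. For $K_\tau$ it follows from Lemma~\ref{lem:krylov}(i). For any other $S_\tau$, the pair $(H,y)$ is the direct sum of the pairs belonging to $K_\alpha$ and $K_\beta$, whose spectra lie in disjoint intervals.

For $t\ne0$, the eigenvalues of $H+tyy^T$ are therefore the solutions of $y^T(xI-H)^{-1}y=1/t$. The number of poles of the left-hand side is the order of $H$. Two different rational functions agree at only finitely many points, so two of our matrices of different orders share an eigenvalue for only finitely many $t$. Fix a small $t\ne0$ that avoids these values.

There is now a continuous $f$ with $\norm f_\Omega=1$ that equals $-1$ on the spectra of all $S_\tau$, and $+1$ on the spectra of $A$ and all $K_\tau$. By \eqref{eq:F1},
\[
 E(f)=I+\sum_{\ell=0}^L(P_{\ell+1}+P_\ell)=2I+2\sum_{\ell=1}^LP_\ell .
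\]
This matrix has norm $2L+2$ because $\cW_1\ne\{0\}$, whereas $d_k(f,\Omega)\le1$. Approximating $f$ uniformly by polynomials and using Theorem~\ref{thm:range} concludes the proof.
\end{proof}

\subsection{Approximation on the spectrum}

The preceding argument needs $f-\rho$ to be small at every Ritz value. We now remove this requirement. As in the analysis of Krylov approximations to $f(A)v$ in~\cite{CGMM,Sim}, we first treat the resolvent functions
\[
 g_z(x):=(x-z)^{-1}
\]
and then integrate. Let $\Theta$ consist of the eigenvalues of $A$ and the Ritz values. For $z$ that is neither in $\Theta$ nor a pole, define
\[
 \gamma(z):=\max_{M\in\{A,\,S_\tau,\,K_\tau\}}\norm{(M-zI)^{-1}},\qquad
 \varepsilon(z):=\min\{\norm{\omega(A)}:\ \omega\in\cR_k,\ \omega(z)=1\},
\]
where $\tau$ runs over the tree. For symmetric $A$, we have $\gamma(z)=1/\dist(z,\Theta)$, and $\varepsilon(z)$ depends only on the poles and the eigenvalues of $A$.

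\begin{theorem}\label{thm:spectrum}
Let $A$ be an HSS matrix, not necessarily symmetric, with $\norm A\le b$. For all but finitely many $z\in\C$,
\begin{equation}\label{eq:resolvent}
 \norm{E(g_z)}\le12Lb\,\gamma(z)^2\,\varepsilon(z).
\end{equation}
Consequently, let $\Gamma$ be the piecewise smooth boundary of a bounded open set containing $\Theta$, which need not be connected. If $f$ is analytic near the closure of this set, then
\[
 \norm{E(f)}\le\frac{6Lb}{\pi}\int_\Gamma|f(z)|\,\gamma(z)^2\,\varepsilon(z)\,|\mathrm dz|.
\]
\end{theorem}
\begin{proof}
We exclude the poles, $\Theta$, and the eigenvalues of all $A_\ell$. Let $\omega$ attain $\varepsilon=\varepsilon(z)$, write $\gamma=\gamma(z)$, and set
\[
 \vartheta:=\varepsilon\sqrt{1+b^2\gamma^2},\qquad \zeta:=\gamma\min\{2,b\gamma\}.
\]
Fix $1\le\ell\le L$, and let $N=A_{\ell-1}-A_\ell$ and
\[
 R=g_z(A_{\ell-1}),\quad R'=g_z(A_\ell),\quad \hat R=(g_z)_{\cW_\ell}(A_{\ell-1}),\quad \hat R'=(g_z)_{\cW_\ell}(A_\ell).
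\]
The exact and the computed updates are
\[
 \Delta_\ell:=R'-R=RNR',\qquad \hat\Delta_\ell:=\hat R'-\hat R=\hat RN\hat R'.
\]
Proposition~\ref{prop:formula} gives $\norm{\hat R},\norm{\hat R'}\le\gamma$, hence $\norm{\hat\Delta_\ell}\le\zeta$, and
\begin{equation}\label{eq:Esplit}
 E(g_z)=g_z(A)-g_z(A_L)+\sum_{\ell=1}^L\hat\Delta_\ell=\sum_{\ell=1}^L(\hat\Delta_\ell-\Delta_\ell).
\end{equation}

The main step is to show that
\begin{equation}\label{eq:mult}
 \hat\Delta_\ell=(I-J)\,\Delta_\ell\,(I-J')\qquad\text{with}\qquad\norm J,\norm{J'}\le\vartheta .
\end{equation}
By \eqref{eq:ranges}, the range of $(A-zI)RN=N+(A-A_{\ell-1})RN$ lies in $\cU_\ell$. Since $\omega(z)=1$, we have $1-\omega(x)=\phi(x)(x-z)$ with $\phi\in\cR_{k-1}$. Therefore
\[
 \range\big((I-\omega(A))RN\big)\subseteq\cQ(A,\cU_\ell)\subseteq\cW_\ell .
\]
Note that $\omega$ is evaluated at $A$, although $R$ is a resolvent of $A_{\ell-1}$. The matrix $T:=I-\hat R(A_{\ell-1}-zI)$ vanishes on $\cW_\ell$, so
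\[
 RN-\hat RN=TRN=T\omega(A)RN .
\]
That is, $\hat RN=(I-J)RN$ with $J=T\omega(A)$. Moreover, $T=(I-P_\ell)-\hat RA_{\ell-1}(I-P_\ell)$, and these two terms have orthogonal ranges. Thus $\norm T\le\sqrt{1+b^2\gamma^2}$ and $\norm J\le\vartheta$. The same argument, with $A^T,A_\ell^T,N^T,\cV_\ell$ in place of $A,A_{\ell-1},N,\cU_\ell$, gives $N\hat R'=NR'(I-J')$ with $\norm{J'}\le\vartheta$. The two identities together prove \eqref{eq:mult}.

If $\vartheta\le2/5$, we solve \eqref{eq:mult} for $\Delta_\ell$ and use Neumann series to obtain
\[
 \norm{\Delta_\ell-\hat\Delta_\ell}\le\big((1-\vartheta)^{-2}-1\big)\zeta\le5\vartheta\zeta .
\]
Then \eqref{eq:Esplit} gives $\norm{E(g_z)}\le5L\vartheta\zeta$.

If $\vartheta>2/5$, we use the first expression in \eqref{eq:Esplit}. The diagonal blocks of $A_L$ are the matrices $S_\tau$ at the leaves, and $\norm{A-A_L}\le Lb$. Hence $\norm{g_z(A)-g_z(A_L)}\le\min\{2\gamma,Lb\gamma^2\}\le L\zeta$, and again $\norm{E(g_z)}\le2L\zeta\le5L\vartheta\zeta$.

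Finally, $\sqrt{1+s^2}\min\{2,s\}\le\sqrt5\,s$ for $s\ge0$, so $\vartheta\zeta\le\sqrt5\,b\gamma^2\varepsilon$. As $5\sqrt5<12$, this proves \eqref{eq:resolvent}. The last claim follows from Cauchy's integral formula.
\end{proof}

\section{Pole selection and convergence}\label{sec:poles}

In this section $A$ is symmetric, so all statements concern the unmodified algorithm of~\cite{CKR}.

We use a classical construction; see~\cite{BR} for its role in rational Krylov methods. Consider a compact interval and $m\ge1$ points $t_j\in\C\cup\{\infty\}$ outside it, closed under conjugation. Let $w(t)$ be the inverse Joukowski map from the complement of the interval onto the unit disk, with $w(\infty)=0$, and put
\begin{equation}\label{eq:blaschke}
 B(t):=\prod_{j=1}^m\frac{w(t)-w(t_j)}{1-w(t_j)w(t)},\qquad \Phi(t):=\frac12\Big(B(t)+\frac1{B(t)}\Big).
\end{equation}
Off the interval, $B$ is analytic with $|B|<1$ and zeros $t_j$. Its boundary values on the interval have modulus one. The substitution $w\mapsto1/w$ sends $B$ to $1/B$. Hence $\Phi$ is a rational function of $t$, with numerator of degree at most $m$ and denominator $\prod_{t_j\ne\infty}(t-t_j)$. It satisfies $|\Phi|\le1$ on the interval.

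\subsection{Sign function}

Let $\Sigma=[-b,-a]\cup[a,b]$ with $0<a<b$, and let $\sign_\mu(x):=\sign(x-\mu)$. If the spectrum of $A$ lies in $\Sigma$, then $\sign_\mu(A)=\sign(A)$ for all $\mu\in(-a,a)$. The choice $\mu=0$ is the one tested in~\cite[Section~7.4]{CKR}.

\begin{theorem}\label{thm:sign}
Let $A$ be a symmetric HSS matrix with spectrum in $\Sigma$. Let $k$ be even, and let $q$ be an even polynomial without zeros in $[-b,b]$. If $\mu\in(-a,a)$ and $\delta:=\dist(\mu,\Theta)>0$, then
\[
 \norm{\sign(A)-F(\sign_\mu)}\le41L\,\frac b\delta\;d_k(\sign,\Sigma)^{(1-|\mu|/a)/2}.
\]
\end{theorem}
\begin{proof}
Write $d=d_k(\sign,\Sigma)\le1$, $k=2m$ and $q(x)=Q(x^2)$. Form \eqref{eq:blaschke} for the interval $[a^2,b^2]$ and the zeros of $Q$, completed to $m$ points by $\infty$. If $|\operatorname{Re}z|<a$ and $z$ is not a pole, both $\omega=1$ and $\omega(x)=\Phi(x^2)/\Phi(z^2)$ are admissible in the definition of $\varepsilon(z)$. Hence
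\begin{equation}\label{eq:epsB}
 \varepsilon(z)\le\min\Big\{1,\frac{2|B(z^2)|}{1-|B(z^2)|^2}\Big\}\le(1+\sqrt2)\,|B(z^2)| .
\end{equation}

We next bound $B$ in terms of $d$. By symmetrization, there is a real and odd best approximant $\rho\in\cR_k$ to the sign function on $\Sigma$. Define $h$ by $h(x^2)=1+d^2-\rho(x)^2$. Then $hQ^2$ is a polynomial of degree at most $2m$, and $|h|\le2d$ on $[a^2,b^2]$. The product $hB^2$ is analytic outside $[a^2,b^2]$, including at infinity, so $|hB^2|\le2d$ by the maximum principle.

On the imaginary axis, $\rho(z)$ is purely imaginary. Thus $h(z^2)\ge1$ and $|B(z^2)|\le\sqrt{2d}$ there. The function $B(z^2)$ is analytic and bounded by one in the strip $|\operatorname{Re}z|<a$, so the three-lines theorem gives
\begin{equation}\label{eq:threelines}
 |B(z^2)|\le(2d)^{(1-|\mu|/a)/2}\qquad\text{for }\operatorname{Re}z=\mu .
\end{equation}

For real $x\ne\mu$, and in particular on $\Theta$,
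\[
 \sign_\mu(x)=\lim_{Y\to\infty}\frac1\pi\int_{-Y}^Yg_{\mu+\mathrm iy}(x)\,\mathrm dy .
\]
Also $\gamma(\mu+\mathrm iy)^2=1/(\delta^2+y^2)$, whose integral over $\R$ is $\pi/\delta$. Combining \eqref{eq:resolvent}, \eqref{eq:epsB} and \eqref{eq:threelines} yields
\[
 \norm{E(\sign_\mu)}\le12(1+\sqrt2)\,L\,\frac b\delta\,(2d)^{(1-|\mu|/a)/2}.
\]
The claim follows from $12(1+\sqrt2)\sqrt2<41$.
\end{proof}

For even $k$, Zolotarev's best approximant to the sign function on $\Sigma$ has an even denominator of degree $k$ with nonzero imaginary roots. With these poles~\cite[Section~3]{BT},
\begin{equation}\label{eq:zolotarev}
 d_k(\sign,\Sigma)\le4\exp\Big(-\frac{\pi^2k}{2\log(4b/a)}\Big).
\end{equation}
For $\mu=0$, Theorem~\ref{thm:sign} thus gives
\[
 \norm{E(\sign)}\le82L\,\frac b\delta\,\exp\Big(-\frac{\pi^2k}{4\log(4b/a)}\Big).
\]
The exponent is set by the gap of $A$. Ritz values inside the gap affect only the factor $1/\delta$, which may depend on $k$. They are known once $S_\tau$ and $K_\tau$ have been diagonalized, before $f$ is used, so $\mu$ can be chosen to avoid them.

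\begin{corollary}\label{cor:sign}
Let $A$ and the poles be as in Theorem~\ref{thm:sign}, and let $\mu\in[-a/2,a/2]$ maximize the distance to the Ritz values. Then
\[
 \norm{\sign(A)-F(\sign_\mu)}\le82L(2L+1)\,n\,\frac ba\;d_k(\sign,\Sigma)^{1/4}.
\]
In particular, $k=\mathcal O\big(\log\frac{4b}a\cdot\log\frac{nb}{a\,\mathrm{tol}}\big)$ Zolotarev poles give an error of at most $\mathrm{tol}\in(0,1)$ for every symmetric HSS matrix with spectrum in $\Sigma$.
\end{corollary}
\begin{proof}
There are at most $(2L+1)n$ Ritz values. Some point of an interval of length $a$ is therefore at distance at least $a/(2(2L+1)n)$ from all of them. The eigenvalues of $A$ are at distance at least $a/2$ from $\mu$. Now apply Theorem~\ref{thm:sign}, and use \eqref{eq:zolotarev} and $L\le\log_2n$.
\end{proof}

One might hope that \eqref{eq:old} simply holds with $\Sigma$ in place of $\Omega$. This fails in two ways, already for $L=r=1$.

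\begin{proposition}\label{prop:signsharp}
The following hold for symmetric HSS matrices with $L=r=1$, and with $\mu=0$.
\begin{enumerate}
\item[(i)] For every $\Sigma$ and every list of poles outside $[-b,b]$, there is a matrix with spectrum in $\Sigma$ such that $\delta>0$ and $\norm{E(\sign)}\ge1$.
\item[(ii)] For every even $k$, there are poles, a constant $c>0$, and a family of pairs $(A,\Sigma)$ satisfying the assumptions of Theorem~\ref{thm:sign}, along which $b/\delta$ stays bounded, $d_k(\sign,\Sigma)\to0$, and $\norm{E(\sign)}\ge c\sqrt{d_k(\sign,\Sigma)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Both examples have two leaves, of sizes $k+1$ and $1$, and the form
\[
 A=\begin{bmatrix}D&u\\u^T&\sigma\end{bmatrix},\qquad D=\diag(x_0,\dots,x_k),
\]
with distinct $x_i$ and nonzero $u_i$. Let $e_0$ be the first coordinate vector. A divided difference of order $k$ annihilates polynomials of degree less than $k$. Hence $\cW_1=v^\perp$, where
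\[
 v_i=\frac{q(x_i)}{u_i\prod_{j\ne i}(x_i-x_j)}\quad(0\le i\le k),\qquad v_{k+1}=0 .
\]
The set $\Theta$ consists of the eigenvalues of $A$, of $A_1=\blkdiag(D,\sigma)$, and of their compressions to $v^\perp$.

(i) Choose $x_1,\dots,x_k,u_0\in(a,b)$, set $x_0=0$, and take $u_1,\dots,u_k$ and $\sigma<0$ close to zero. Then the spectrum of $A$ lies in the interior of $\Sigma$, with exactly one negative eigenvalue. The compression $K$ of $D$ to $\cQ(D,u)$ is positive definite, because $D\succeq0$ and $v_0\ne0$. These properties persist when we make $x_0$ slightly negative. The compression of $A$ to $v^\perp$ has diagonal blocks $K\succ0$ and $\sigma<0$, so it is invertible with exactly one negative eigenvalue. In particular $\delta>0$.

For $\chi=(1-\sign)/2$, formula \eqref{eq:F2} gives
\[
 E(\chi)=\chi(A)-\chi_{\cW_1}(A)-e_0e_0^T .
\]
All three matrices on the right are orthogonal projectors of rank one. Thus $E(\chi)$ has trace $-1$ and at most two negative eigenvalues, and $\norm{E(\sign)}=2\norm{E(\chi)}\ge1$.

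(ii) Let $k=2m$ and take the poles of
\[
 \rho(x)=\frac{(1+x)^k-(1-x)^k}{(1+x)^k+(1-x)^k}.
\]
The function $g=\sign-\rho$ vanishes to order $k$ at $\pm1$, and $g(3/5)\ne0$. For small $t>0$, set
\[
 x_0=-\sigma=\tfrac35,\quad u_0=\tfrac45,\qquad x_j=-x_{m+j}=1+jt,\quad u_j=u_{m+j}=t\quad(1\le j\le m).
\]
At $t=0$ all eigenvalues of $A$ are $\pm1$. We can therefore take $a=1-Ct$ and $b=1+Ct$ for a constant $C$, and then $d_k(\sign,\Sigma)\le\norm g_\Sigma=\mathcal O(t^k)$.

As $t\to0$, the numbers $v_0$ and $t^mv_j$, $1\le j\le k$, have nonzero limits. Also
\[
 |v_j/v_{m+j}|=(x_j+x_0)/(x_j-x_0)\to4\qquad(1\le j\le m).
\]
So $\hat v=v/\norm v$ converges, $|\hat v_0|$ is of exact order $t^m$, and both $\hat v^TA^{-1}\hat v$ and $\hat v^TA_1^{-1}\hat v$ tend to $15/17$. The compression of an invertible symmetric matrix $M$ to $\hat v^\perp$ is invertible if $\hat v^TM^{-1}\hat v\ne0$. Applied to the limits, this shows that $\delta$ stays bounded away from zero. Finally, $E(\sign)=E(g)$ and $\hat v\perp\cW_1$ give
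\[
 \hat v^TE(\sign)e_0=\hat v^T\big(g(A)-g(A_1)\big)e_0=\mathcal O(t^k)-g(3/5)\,\hat v_0 ,
\]
which is of exact order $t^{k/2}$.
\end{proof}

\subsection{Markov functions}

Let $\Omega=[a,b]$, and consider a Markov function
\begin{equation}\label{eq:markov}
 f(x)=\int\frac{\mathrm d\nu(z)}{x-z},
\end{equation}
where $\nu$ is a positive measure with support in $(-\infty,a)$ and $f(a)<\infty$. For $a>0$, examples are $x^{-1/2}$ and $\log(1+x)/x$. We measure the quality of the poles by the relative approximation error of the resolvents,
\[
 \eta:=\sup_{z\in\operatorname{supp}\nu}\ \min_{\rho\in\cR_k}\ \max_{x\in\Omega}|1-(x-z)\rho(x)| .
\]
Integration gives $d_k(f,\Omega)\le\eta\norm f_\Omega$, so \eqref{eq:old} implies $\norm{E(f)}\le4L\eta\norm f_\Omega$. Galerkin orthogonality between the levels reduces $L$ to $\sqrt L$.

\begin{theorem}\label{thm:markov}
Let $A$ be a symmetric HSS matrix with spectrum in $\Omega$, let no pole lie in $\Omega$, and let $f$ be given by \eqref{eq:markov}. If $\eta\sqrt L\le1/10$, then
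\[
 \norm{E(f)}\le8\sqrt L\,\eta\,\norm f_\Omega .
\]
\end{theorem}
\begin{proof}
Fix $z\in\operatorname{supp}\nu$ and let $g=(a-z)g_z$, so that $0<g\le1$ on $\Omega$. Since $\norm f_\Omega=\int(a-z)^{-1}\mathrm d\nu(z)$, it suffices to prove $\norm{E(g)}\le8\sqrt L\,\eta$. Choose a real $\rho\in\cR_k$ with $|\rho-g|\le\eta g$ on $\Omega$. We work with real vectors and fix a unit vector $y$.

Let $\mathcal N_\ell=\cW_{\ell+1}\cap\cW_\ell^\perp$. For $M\in\{A,A_\ell\}$ and $G=g_{\cW_{\ell+1}}(M)$, define
\[
 s_\ell(M):=\max_{0\ne w\in\mathcal N_\ell}\frac{|y^TGw|}{\norm w_G},\qquad \norm w_G:=\sqrt{w^TGw},
\]
with $s_\ell(M)=0$ if $\mathcal N_\ell=\{0\}$. We claim that
\begin{equation}\label{eq:galerkin}
 s_\ell(M)^2=y^T\big(g_{\cW_{\ell+1}}(M)-g_{\cW_\ell}(M)\big)y .
\end{equation}
To see this, equip $\cW_{\ell+1}$ with the inner product $u^T(M-zI)v/(a-z)$. The vector $Gy$ represents the functional $v\mapsto y^Tv$, and its projection onto $\cW_\ell$ is $g_{\cW_\ell}(M)y$. The orthogonal complement of $\cW_\ell$ is $G\mathcal N_\ell$, and the projection of $Gy$ onto it has norm $s_\ell(M)$. So \eqref{eq:galerkin} is the Pythagorean theorem. Summing over $\ell$ and using \eqref{eq:F1}, we obtain numbers $\sigma,\hat\sigma\ge0$ with
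\[
 \sigma^2:=\sum_{\ell=0}^Ls_\ell(A)^2=y^Tg(A)y\le1,\qquad
 \hat\sigma^2:=\sum_{\ell=0}^Ls_\ell(A_\ell)^2=y^TF(g)y .
\]

The terms with $\ell=0$ coincide. For $\ell\ge1$, let $M,M'$ be $A,A_\ell$ in either order, with corresponding matrices $G,G'$. Put $H=\rho_{\cW_{\ell+1}}(M)$ and $H'=\rho_{\cW_{\ell+1}}(M')$. Lemma~\ref{lem:krylov}(iii), applied with $\cW_{\ell+1}$ and with $\cW_\ell$, gives
\[
 H-H'=\rho(M)-\rho(M')=\rho_{\cW_\ell}(M)-\rho_{\cW_\ell}(M').
\]
Hence $Hw=H'w$ for $w\in\mathcal N_\ell$. Moreover, $-\eta G\preceq H-G\preceq\eta G$ and $0\preceq G\preceq I$, and likewise for $H',G'$. With $\kappa=\sqrt{(1+\eta)/(1-\eta)}$, it follows for $w\in\mathcal N_\ell$ that
\[
 \norm w_G\le\kappa\norm w_{G'},\qquad |y^TG'w|\le|y^TGw|+\eta\norm w_G+\eta\norm w_{G'} .
\]
Therefore $s_\ell(M')\le\kappa s_\ell(M)+(1+\kappa)\eta$.

By the triangle inequality in $\R^{L+1}$,
\[
 \max\{\sigma,\hat\sigma\}\le\kappa\min\{\sigma,\hat\sigma\}+(1+\kappa)\eta\sqrt L .
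\]
Since $\sigma\le1$, and $\kappa\le1+1.1\eta$ for $\eta\le1/10$, we get $|\sigma-\hat\sigma|\le3.3\,\eta\sqrt L\le0.33$. Thus
\[
 |y^TE(g)y|=|\sigma-\hat\sigma|\,(\sigma+\hat\sigma)\le3.3\cdot2.33\,\eta\sqrt L\le8\eta\sqrt L .
\]
As $E(g)$ is real symmetric, this concludes the proof.
\end{proof}

Suppose that $a>0$ and $\operatorname{supp}\nu\subseteq(-\infty,0]$, and form \eqref{eq:blaschke} for $\Omega$ and the $k$ poles. The choice $1-(x-z)\rho(x)=\Phi(x)/\Phi(z)$ shows that $\eta\le2\sup_{z\le0}|B(z)|$. For the quasi-optimal poles of~\cite[Section~6.2]{BR}, which are those used in~\cite{CKR}, this supremum is at most $2\exp(-\pi^2k/\log(16b/a))$. Consequently,
\[
 \norm{E(f)}\le32\sqrt L\,\norm f_\Omega\exp\Big(-\frac{\pi^2k}{\log(16b/a)}\Big)
\]
whenever the right-hand side is at most $0.8\norm f_\Omega$. The estimate in~\cite[Section~6.2]{CKR} has $16L$ in place of $32\sqrt L$. For poles tuned to one particular $f$, the quantity $d_k(f,\Omega)$ can be much smaller than $\eta\norm f_\Omega$, and Theorem~\ref{thm:range} may then be the better bound.

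Our last result shows that $\sqrt L$ cannot be replaced by $o(\sqrt L)$ in Theorem~\ref{thm:markov}. The example is modeled on the dyadic shifts of harmonic analysis~\cite{Pet}.

\begin{proposition}\label{prop:haar}
Let all $k$ poles be infinite and let $\Omega=[-1,1]$. For every $L$ there is a symmetric HSS matrix of HSS rank $k+3$, with spectrum in $\Omega$, such that $f=g_z$ satisfies
$\norm{E(f)}\ge\frac15\sqrt L\,\eta\norm f_\Omega$ for all sufficiently negative $z$.
\end{proposition}
\begin{proof}
We work in $\R^{2^{L+1}}\otimes\R^{k+2}$. Each leaf owns two coordinates of the first factor, and $e_0,\dots,e_{k+1}$ is the standard basis of the second. In the first factor, let $\varphi_\tau$ be the normalized indicator vector of $\tau$. Let $h_\tau$ be the Haar vector obtained from it by changing the sign on the second half of $\tau$. For a non-leaf node $\tau$ with first child $\alpha$, set
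\[
 c_{\tau,0}=h_\tau\otimes e_0,\qquad c_{\tau,i}=h_\alpha\otimes e_i\quad(1\le i\le k+1).
\]
These vectors are orthonormal, so
\[
 A=\frac12\sum_\tau\sum_{i=0}^k\big(c_{\tau,i}c_{\tau,i+1}^T+c_{\tau,i+1}c_{\tau,i}^T\big)
\]
satisfies $\norm A\le1$.

For a non-root node $\sigma$, let $\Ub_\sigma$ have the columns $\varphi_\sigma\otimes e_i$, $0\le i\le k+1$, and $h_\sigma\otimes e_1$, restricted to $\sigma$. These bases are nested. A term $cc'^T$ of $A$ couples $\sigma$ to its sibling only if $\tau$ is a strict ancestor of $\sigma$. The restriction of $c$ to $\sigma$ is then a multiple of some $\varphi_\sigma\otimes e_i$, unless $\alpha=\sigma$ and $c=c_{\tau,i}$ with $i\ge1$. In that case $c'$ must be $c_{\tau,0}$, so $c=h_\sigma\otimes e_1$. Hence $A$ is an HSS matrix with these bases.

Let $p(x)=x^{k+1}$ and $y=\varphi_{\mathrm{root}}\otimes e_0\in\cU_1$. We have $Ay=0$. For $\ell\ge1$, \eqref{eq:ranges} gives $A_\ell y\in\cU_\ell$, and so $A_\ell^jy\in\cW_\ell$ for $0\le j\le k$. Formula \eqref{eq:F1} now yields the orthogonal sum
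\begin{equation}\label{eq:orthsum}
 E(p)y=-\sum_{\ell=1}^L(P_{\ell+1}-P_\ell)A_\ell^{k+1}y .
\end{equation}

Let $\tau$ have depth $\ell-1$ and first child $\alpha$. For $j<k$, the vector $A^jc_{\tau,k+1}$ is a combination of the $c_{\tau,i}$ with $i\ge2$, which are orthogonal to $\cU_\ell$. Thus $c_{\tau,k+1}\perp\cW_\ell$. On the other hand $c_{\tau,k+1}\in\cW_{\ell+1}$: this is trivial for $\ell=L$, and otherwise $c_{\tau,k+1}\in\cU_{\ell+1}$.

On vectors supported in $\alpha$, the matrix $A_\ell$ acts as $A$ followed by restriction to $\alpha$. Therefore
\[
 A_\ell^{k+1}c_{\tau,k+1}\in2^{-k-1}\,2^{-1/2}\,\varphi_\alpha\otimes e_0+\operatorname{span}\{c_{\tau,i}:i\ge1\},
\]
and $c_{\tau,k+1}^TA_\ell^{k+1}y=2^{-k-1}2^{-(\ell+1)/2}$. There are $2^{\ell-1}$ such nodes $\tau$, so each term in \eqref{eq:orthsum} has norm at least $2^{-k-2}$. It follows that $\norm{E(p)}\ge2^{-k-2}\sqrt L$.

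As $z\to-\infty$, the geometric series and exactness up to degree $k$ give
\[
 E(g_z)=-z^{-k-2}E(p)+\mathcal O(|z|^{-k-3}).
\]
By the extremal property of the Chebyshev polynomial $T_{k+1}$, we have $\eta=1/|T_{k+1}(z)|$, so $\eta\norm{g_z}_\Omega\sim2^{-k}|z|^{-k-2}$. The ratio $\norm{E(g_z)}/(\eta\norm{g_z}_\Omega)$ thus has a limit of at least $\sqrt L/4$.
\end{proof}

\section{Conclusions}

The small subspaces built by the telescopic algorithm combine into rational Krylov subspaces of the full matrix. This observation gives the exact constant $2L+2$ in the symmetric case and an extension to nonsymmetric matrices. It also gives a convergence theory for the sign function of symmetric matrices that allows Ritz values in the spectral gap, and a bound of optimal order $\sqrt L$ for Markov functions in terms of the relative error $\eta$. We have not determined the best constant for nonsymmetric matrices, nor the best dependence on $L$ and $b/\delta$ in Theorem~\ref{thm:sign}. The effects of rounding and inexact deflation also remain to be analyzed.

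\end{document}
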